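# Asymptotic $L_p$ Loss of a Poisson Neuron: Normality, Moments and Optimal Tuning from One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this note we give a short, self-contained proof of the result of Wang, Stocker and Lee on $L_p$-optimal monotone tuning curves for a Poisson neuron. Its core is the theorem that any function of the observed firing rate with bounded derivative is asymptotically Gaussian, with convergence of all absolute moments. We obtain both conclusions at once from an exact formula for the ratio of two Poisson probabilities, followed by dominated convergence. The proof uses no central limit theorem, Slutsky's theorem, uniform integrability, moment formula or Stirling's formula. Hölder's inequality then minimizes the resulting functional of the Fisher information, for every prior density $\pi$ with $\int\pi^{1/(p+1)}<\infty$. This functional is the limit of the rescaled expected loss when the stimulus range is compact and the slope of the tuning curve is bounded away from zero.

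## 1 Introduction

A neuron with a limited range of firing rates cannot resolve all stimuli equally well. How it should divide that range depends on the stimulus distribution and on the cost of an error. The criteria studied most often are mutual information [1] and squared error [2], and both are related to the Fisher information when the encoding time is long. Wang, Stocker and Lee [3] placed them in one family. They showed that for a Poisson neuron the asymptotic $L_p$ loss is least when the square root of the Fisher information is proportional to $\pi^{1/(p+1)}$, where $\pi$ is the prior. This family of codes was developed further in [4, 5].

The main work in [3] is to prove that the decoding error converges to a Gaussian together with all its absolute moments (Theorems 1 and 2 there). That proof has separate steps for the limit law, for its transfer through the decoder, and for the tails. Each step calls on a different general theorem.

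In this paper we ask whether these steps can be replaced by a single calculation. We show that, relative to the mode, each Poisson probability is exactly a Gaussian weight, whose variance lies between the count and its mean. This formula gives both a pointwise limit and an integrable bound. Normality and the convergence of moments are then the same application of dominated convergence. The argument is Lemma 1 and Theorem 1, which contains both theorems of [3]. Theorems 2 and 3 deduce the loss formula and the optimal tuning curve.

## 2 Model and Methods

### 2.1 Encoder and Decoder

The stimulus $s$ has a density $\pi$ on a closed interval $S$, possibly unbounded. Fix rates $0\le h_{\min}<h_{\max}$. A *tuning curve* is a nondecreasing function $h:S\to[h_{\min},h_{\max}]$ such that $\sqrt h$ is locally absolutely continuous. Given $s$, the spike count $N$ in time $T$ is Poisson with mean $h(s)T$. The maximum likelihood estimator (MLE) is $g(N/T)$, where

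$$g(y)=\inf\{t\in S: h(t)\ge y\},\qquad \inf\emptyset=\sup S. \tag{1}$$

On an unbounded range the MLE can be infinite, so we let $\hat s_T$ be $g(N/T)$ truncated to $[-T,T]$. On a compact range the truncation has no effect once $T$ is large.

### 2.2 Fisher Information and Loss Functional

Put $\Delta=\sqrt{h_{\max}}-\sqrt{h_{\min}}$ and $u=(\sqrt h)'/\Delta$. The Fisher information $Th'^2/h$ and the constraint on the firing rate take the form

$$\mathcal I_h=4T\Delta^2u^2,\qquad u\ge0,\qquad \int_S u\le 1. \tag{2}$$

Let $\chi$ be a standard Gaussian variable and $K(p)=\mathbf E|\chi|^p=2^{p/2}\,\Gamma(\frac{p+1}2)/\Gamma(\frac12)$. For $p>0$, the functional minimized in [3] is

$$J_p(h)=K(p)\int\frac{\pi}{(\mathcal I_h/T)^{p/2}}=\frac{K(p)}{(2\Delta)^{p}}\int\pi u^{-p}\ \in(0,\infty]. \tag{3}$$

Integrals against $\pi$ are taken over $\{\pi>0\}$. As in [3], *infomax* means maximizing the Brunel–Nadal functional $\int\pi\log\mathcal I_h$. Its relation to mutual information is the subject of [1] and is not used in our proofs.

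## 3 Two Existing Routes to Moment Convergence

### 3.1 Weak Convergence and a Tail Bound

The proof in [3] starts from the central limit theorem and passes through the decoder by Slutsky's theorem. It then establishes uniform integrability from a combinatorial formula for Poisson central moments [6]. The combinatorics can be avoided by quoting von Bahr's theorem on moments in the central limit theorem [7], but that theorem contains the difficulty.

The shortest standard variant we know uses the moment generating function. Its convergence gives normality by the continuity theorem [8], and its boundedness gives uniform integrability. This is brief to write down, but it still rests on the continuity theorem, the delta method, and the theorem that weak convergence and uniform integrability imply convergence of means.

### 3.2 Approximating Individual Probabilities

The other route goes back to de Moivre, who compared each binomial probability with the central one. Textbook versions are in [9, Ch. VII] and [10, §2.3], and a recent elementary treatment without Stirling's formula is [11]. For the Poisson law, precise expansions of this local kind are given in [12]. Such expansions hold in the bulk of the distribution, so moments require a separate estimate for the tails.

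We borrow the comparison with the mode from this tradition. We also borrow the device of rescaling and applying dominated convergence, which is familiar from Laplace's method. Our simplification is to keep the comparison exact for every count, so that bulk and tails are never separated.

## 4 Asymptotic Behavior of the Decoder

Let $P_k$ be the Poisson probabilities with mean $\mu\ge1$, and let $m=\lfloor\mu\rfloor$. The identity behind the proof is that, for every $k\ge0$,

$$\frac{P_k}{P_m}=\exp\left(-\frac{(k+\frac12-\mu)^2-(m+\frac12-\mu)^2}{2\xi}\right)\quad\text{for some $\xi>0$ between $k$ and $\mu$.} \tag{4}$$

Near the mean, $\xi/\mu$ is close to $1$, which gives the Gaussian limit. Far from the mean, $\xi$ grows at most linearly in $k$ while the numerator grows quadratically, which gives exponential decay. Lemma 1 records the consequence. The proofs for this section, including that of (4), are in Appendix A.

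**Lemma 1.** *Let $N$ be Poisson with mean $\mu$, and put $k_\mu(x)=\lfloor\mu+x\sqrt\mu\rfloor$. Let $\varphi_\mu$ be real functions on the integers that vanish at negative integers. Suppose that $\varphi_\mu(k_\mu(x))\to\varphi(x)$ for every real $x$ as $\mu\to\infty$, and that for large $\mu$ the values $|\varphi_\mu(k_\mu(x))|$ are bounded by a fixed polynomial in $|x|$. Then $\mathbf E\,\varphi_\mu(N)\to\mathbf E\,\varphi(\chi)$.*

**Theorem 1.** *Let $\lambda\ge0$ and let $N_T$ be Poisson with mean $\lambda T$. Let $g:[0,\infty)\to\mathbb R$ be any function that is differentiable at $\lambda$ and satisfies $|g(y)-g(\lambda)|\le M|y-\lambda|$ for all $y\ge 0$. Put*

$$Y_T=\sqrt T\,\big(g(N_T/T)-g(\lambda)\big),\qquad Z=\sqrt\lambda\,g'(\lambda)\,\chi .$$

(a) *A sum of $n$ independent Poisson variables of mean $\lambda$ has the law of $N_n$.*

(b) *As $T\to\infty$, $\mathbf E F(Y_T)\to\mathbf E F(Z)$ for every continuous $F$ of polynomial growth.*

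(c) *In particular, $Y_T\to Z$ in distribution, and $\mathbf E|Y_T|^p\to\mathbf E|Z|^p$ for all $p>0$.*

Taking $g(y)=y$ gives Theorem 1 of [3]. Any $g$ with $|g'|\le M$ satisfies the hypothesis by the mean value theorem, which gives Theorem 2 of [3]. Continuity of $g'$ is not needed. The choices $F(z)=z$ and $F(z)=z^2$ give asymptotic unbiasedness and efficiency.

Next we return to the decoder (1) and obtain Eqs. (20) and (21) of [3]. Part (b) below is the setting of that paper. Part (a) needs neither a compact range nor a uniform bound on the slope.

**Theorem 2.** *Let $h$ be a tuning curve and let $p>0$.*

(a) *At every interior point $s$ of $S$ where $u(s)$ exists and is positive,*

$$T^{p/2}\,\mathbf E_s|\hat s_T-s|^p\to K(p)\,(2\Delta u(s))^{-p}. \tag{5}$$

*Hence, if $u>0$ almost everywhere on $\{\pi>0\}$, then $J_p(h)$ is the prior average of the limiting loss.*

(b) *If $S$ is compact and $h'\ge1/M$ almost everywhere, then $T^{p/2}\,\mathbf E|\hat s_T-s|^p\to J_p(h)$, where the expectation is over both $s$ and $N$.*

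## 5 Optimal Tuning Curves: Discrimax, Infomax and General $p$

It remains to minimize (3). In place of the Euler–Lagrange equation we use Hölder's inequality, as is standard for companding quantizers [13]. This also shows that the minimum is global and unique. For $p\ge0$ let $A_p=\int\pi^{1/(p+1)}$. When $A_p$ is finite, define

$$h_p(s)=\left(\sqrt{h_{\min}}+\frac{\Delta}{A_p}\int_{\inf S}^s\pi(t)^{1/(p+1)}\,dt\right)^2,\qquad\text{so that}\quad \mathcal I_{h_p}=\frac{4T\Delta^2}{A_p^2}\,\pi^{2/(p+1)}. \tag{6}$$

**Theorem 3.** *Let $\pi$ be any prior density.*

(a) *For $p>0$, every tuning curve satisfies*

$$J_p(h)\ge K(p)\,(2\Delta)^{-p}A_p^{\,p+1}. \tag{7}$$

*If $A_p<\infty$, equality holds exactly for $h=h_p$.*

(b) *If $\int\pi|\log\pi|<\infty$, then $h_0$ is the unique maximizer of $\int\pi\log\mathcal I_h$.*

(c) *Let $p\downarrow0$. If $A_q<\infty$ for some $q>0$, then $h_p\to h_0$ uniformly. If $J_q(h)<\infty$ for some $q>0$, then $\frac2p\big(1-\int\pi\,\mathcal I_h^{-p/2}\big)\to\int\pi\log\mathcal I_h$.*

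*Proof.* **(a)** We may assume $J_p(h)<\infty$, so that $u>0$ almost everywhere on $\{\pi>0\}$. By Hölder's inequality and (2),

$$A_p=\int_{\pi>0}(\pi u^{-p})^{\frac1{p+1}}\,u^{\frac p{p+1}}\le\Big(\int\pi u^{-p}\Big)^{\frac1{p+1}}\Big(\int_{\pi>0}u\Big)^{\frac p{p+1}}\le\Big(\int\pi u^{-p}\Big)^{\frac1{p+1}}.$$

This is (7). Equality holds exactly when $\int_{\pi>0}u=1$ and $\pi u^{-p}\propto u$ on $\{\pi>0\}$, that is, when $u=\pi^{1/(p+1)}/A_p$ almost everywhere. Since $\int u=1$ forces $\inf h=h_{\min}$, this means $h=h_p$.

**(b)** The inequality $\log t\le t-1$ gives $\int\pi\log(u/\pi)\le\int u-1\le0$. Equality holds throughout exactly when $u=\pi$ almost everywhere. By (2), $\int\pi\log\mathcal I_h$ equals $2\int\pi\log(u/\pi)$ plus a finite constant independent of $h$.

**(c)** For $p\le q$ we have $\pi^{1/(p+1)}\le\pi+\pi^{1/(q+1)}$. Hence $\pi^{1/(p+1)}\to\pi$ in $L^1$ by dominated convergence, and the first claim follows from (6). The second is monotone convergence, since $\frac2p(1-z^{-p/2})$ increases to $\log z$ as $p\downarrow0$. $\square$

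The case $p=2$ is the discrimax curve. Suppose that $S$ is compact, $h_{\min}>0$ and $\pi$ is bounded away from zero. Then $h_p'$ is bounded away from zero, so Theorem 2(b) applies to $h_p$. We recover the optimal loss, Eq. (28) of [3]:

$$\mathbf E|\hat s_T-s|^p\sim K(p)\,(4T)^{-p/2}\,\Delta^{-p}\Big(\int\pi^{1/(p+1)}\Big)^{p+1}. \tag{8}$$

## 6 Discussion

We have derived the limit theorems of [3] from the mean value theorem, a telescoping sum and dominated convergence. The identity (4) replaces both the central limit theorem and the moment bound. The delta method reduces to the definition of the derivative, because after rescaling the count is a deterministic function of the integration variable.

Averaging the limit (5) over the prior is not always the same as taking the limit of the average loss. The authors of [3] note this for unbounded ranges, and a similar distinction arises for companders [14]. Compactness alone does not remove it. Let $S=[0,3]$ and let $\pi$ be uniform on $[0,1]\cup[2,3]$, so that $h_p$ has a constant value $\lambda_0>0$ on $[1,2]$. For $s\in[1-T^{-1/2},1]$, the threshold $\lambda_0T$ is a bounded number of standard deviations above the mean count. By Theorem 1 the count exceeds it with probability bounded away from zero for large $T$, and then $\hat s_T\ge2$. The expected loss is therefore at least a constant times $T^{-1/2}$, and (8) fails for $p>1$. So Theorem 2(b) does need a hypothesis on the slope.

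Like the theorems of [3], our results concern a single neuron and long encoding times.

## A Proofs of the Results in Section 4

*Proof of Lemma 1.* Let $\sigma=\sqrt\mu\ge1$ and $m=\lfloor\mu\rfloor$. The ratio $P_j/P_{j-1}=\mu/j$ is at least $1$ for $1\le j\le m$ and less than $1$ for $j>m$. So for $k\ge0$, summing over $\min(k,m)<j\le\max(k,m)$,

$$\log\frac{P_m}{P_k}=\sum_j|\log j-\log\mu|=\frac1\xi\sum_j|j-\mu|=\frac D{2\xi},\qquad D=(k+\tfrac12-\mu)^2-(m+\tfrac12-\mu)^2. \tag{9}$$

For the second equality, the mean value theorem writes each term as $|j-\mu|/\xi_j$ with $\xi_j>0$ between $k$ and $\mu$. We take $\xi$ to be the harmonic mean of the $\xi_j$ with weights $|j-\mu|$, or $\xi=\mu$ if the sum is zero. For the third equality, $2(j-\mu)=(j+\frac12-\mu)^2-(j-\frac12-\mu)^2$ telescopes. This proves (4) and shows that $D\ge0$.

Now take $k=k_\mu(x)$ and put $w_\mu(x)=P_k/P_m$, which is $0$ if $k<0$. For $k\ge0$, both $k+\frac12-\mu-\sigma x$ and $m+\frac12-\mu$ lie in $[-\frac12,\frac12]$, and $|\xi-\mu|\le|k-\mu|\le\sigma|x|+1$. Therefore

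$$\Big|\frac D\mu-x^2\Big|\le\frac{1+|x|}\sigma,\qquad\Big|\frac\xi\mu-1\Big|\le\frac{1+|x|}\sigma. \tag{10}$$

For fixed $x$ we have $k\ge0$ once $\mu$ is large, and (10) gives $D/\xi\to x^2$. Using only $\sigma\ge1$ and $D\ge0$, it also gives

$$\frac D\xi\ge\frac{x^2-|x|-1}{2+|x|}\ge|x|-3 .$$

Thus

$$w_\mu(x)\to e^{-x^2/2},\qquad 0\le w_\mu(x)\le e^{(3-|x|)/2}. \tag{11}$$

The function $k_\mu$ takes each integer value on an interval of length $1/\sigma$. By (11) and dominated convergence,

$$\mathbf E\,\varphi_\mu(N)=\frac{\int\varphi_\mu(k_\mu(x))\,w_\mu(x)\,dx}{\int w_\mu(x)\,dx}\longrightarrow\frac{\int\varphi(x)\,e^{-x^2/2}\,dx}{\int e^{-x^2/2}\,dx}=\mathbf E\,\varphi(\chi).\qquad\square$$

*Proof of Theorem 1.*

**(a)** The binomial theorem gives $\sum_{j=0}^k\frac{a^j}{j!}\frac{b^{k-j}}{(k-j)!}=\frac{(a+b)^k}{k!}$. Hence the sum of two independent Poisson variables is Poisson and their means add. The case of $n$ variables follows.

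**(b)** If $\lambda=0$, then $Y_T=Z=0$. Otherwise let $\mu=\lambda T\ge1$, $y=k_\mu(x)/T$ and $z=\sqrt T(y-\lambda)$. Since $|k_\mu(x)-\mu-x\sqrt\mu|\le1$,

$$z\to\sqrt\lambda\,x,\qquad|z|\le\sqrt\lambda\,(1+|x|). \tag{12}$$

So $\sqrt T(g(y)-g(\lambda))$ tends to $\sqrt\lambda\,g'(\lambda)x$, by the definition of the derivative. Whenever $y\ge0$, its absolute value is at most $M\sqrt\lambda(1+|x|)$. Apply Lemma 1 with $\varphi_\mu(k)=F\big(\sqrt T(g(k/T)-g(\lambda))\big)$ for $k\ge0$.

**(c)** In (b), take $F$ bounded and continuous, and then take $F=|\cdot|^p$. $\square$

*Proof of Theorem 2.*

**(a)** Since $\sqrt h\ge0$ has a positive derivative at the interior point $s$, we have $\lambda=h(s)>0$ and $h'(s)=2\Delta\sqrt\lambda\,u(s)>0$. As $h$ is continuous and monotone, $g(\lambda)=s$, $g$ is continuous at $\lambda$, and $h(g(y))=y$ near $\lambda$. Hence $g'(\lambda)=1/h'(s)$. In particular, there are $M,\delta>0$ such that $|g(y)-s|\le M|y-\lambda|$ for $|y-\lambda|\le\delta$.

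Let $g_T$ be $g$ truncated to $[-T,T]$, with $T\ge|s|$, and take $y,z$ as in (12). If $|y-\lambda|\le\delta$, truncation can only bring $g(y)$ closer to $s$. Otherwise $\sqrt T\le|z|/\delta$ and $|g_T(y)-s|\le2T$. In both cases

$$\sqrt T\,|g_T(y)-s|\le M|z|+2(|z|/\delta)^3 .$$

For fixed $x$ the truncation is eventually inactive, so the left side tends to $\sqrt\lambda\,|x|/h'(s)=|x|/(2\Delta u(s))$. Lemma 1, applied to its $p$-th power, gives (5).

**(b)** Here $g$ is $M$-Lipschitz, $g(h(s))=s$, and (5) holds for almost every $s$. A Poisson variable of mean $\mu$ satisfies $\mathbf E|N-\mu|^p\le C(1+\mu)^{p/2}$, with $C$ depending only on $p$. For $\mu$ above some $\mu_0$ this is Theorem 1(c) with $\lambda=1$ and the identity function. For $\mu\le\mu_0$ it follows from $P_k\le\mu_0^k/k!$. Hence, for large $T$ and all $s$,

$$T^{p/2}\,\mathbf E_s|\hat s_T-s|^p\le M^pT^{-p/2}\,\mathbf E_s|N-h(s)T|^p\le CM^p(1+h_{\max})^{p/2}.$$

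Integrate (5) against $\pi$ by bounded convergence. $\square$
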